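# Propositional Independence in Finite-Valued Logics: Literal Independence Can Be 2EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula is independent from a literal if it has an equivalent negation normal form in which the literal does not occur. Lang, Liberatore, and Marquis proved this relation coNP-complete in classical logic and suggested extending it to multivalued logics. We study how far their bounds extend to finite-valued logics whose only connectives are $\wedge$, $\vee$ and $\neg$, where conjunction is commutative, associative and monotone, and De Morgan's laws hold. If conjunction is idempotent and negation reverses the truth order, literal independence stays in coNP. If either law is dropped, it can be 2EXPTIME-complete for a fixed logic, although entailment and variable independence remain in coNP. We construct one such logic for each law. The first is a fuzzy logic, given by a t-norm on a finite chain and the negation $1-x$. The second is idempotent. In both, removing one useless literal can require a formula of size triply exponential in the number of variables. In the second, comparing two results of forgetting is also 2EXPTIME-complete.

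## 1. Introduction

We first explain the question, then delimit the logics we consider, and then state the results.

### 1.1 Motivations

A knowledge base may mention a variable, or one polarity of a variable, without saying anything about it. Lang, Liberatore, and Marquis (2003) made this precise through *variable independence* and *literal independence*. Both definitions quantify over all formulas equivalent to the given one. In classical logic, this quantifier is harmless. A formula is independent from $\neg p$ exactly when it is monotone in $p$, and one entailment test settles the matter (their Propositions 1 and 6). Literals and variables then have the same complexity, both for independence and for forgetting (their Propositions 10 and 24).

In their Section 6.2.2, these authors observe that the definitions also make sense in subclassical logics, which keep the classical language but have fewer entailments. Multivalued logics are their example. They give no complexity results for such logics.

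With finitely many truth values, one might expect little to change. Entailment is still in coNP, and so are variable independence and monotonicity. We show that literal independence can nevertheless be provably intractable.

### 1.2 Scope of the Paper

We keep the classical connectives and the laws needed to speak of literals: double negation, De Morgan's laws, commutativity, associativity, and the simplification of constants. Entailment compares truth degrees. We then consider two further laws:

1. *Idempotence*: $\Sigma\wedge\Sigma$ is equivalent to $\Sigma$. Fuzzy logics usually give up this law.
2. *Contraposition*: if $\Sigma$ entails $\Phi$, then $\neg\Phi$ entails $\neg\Sigma$. An idempotent logic must give up this law if it rejects the inference from $\Sigma$ to $\Sigma\vee\Phi$.

The logic is always fixed and is not part of the input.

### 1.3 Contribution and Organization of the Paper

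With both laws, the classical complexity upper bounds survive. Literal independence is in coNP, and comparing results of forgetting is in $\Pi_2^p$ (Propositions 2 and 5).

Neither law suffices alone. Literal independence is 2EXPTIME-complete in a logic with contraposition whose truth values form a finite chain (Proposition 3), and in an idempotent logic (Proposition 4). In both, removing one useless literal can have a triply exponential cost. The second logic also makes forgetting hard (Proposition 6). These bounds match the general upper bounds. The two logics are designed for the proofs and have many truth values.

Section 2 gives the preliminaries. Sections 3 and 4 treat independence and forgetting. Section 5 discusses related work, and Section 6 concludes. Proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Finite-Valued Propositional Logics

Formulas are built from variables and the constants $true$ and $false$ with $\wedge$, $\vee$ and $\neg$. The size $|\Sigma|$ counts occurrences of variables. $Var(\Sigma)$ is the set of variables of $\Sigma$, and $L_V$ is the set of literals over $V$. We write $\Sigma_{x\leftarrow0}$ for the result of replacing $x$ by $false$.

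**Definition 1 (finite-valued logic)** *A* finite-valued logic *consists of:*

- *a finite partially ordered set $A$, with least element $\mathbf 0$ and greatest element $\mathbf 1\neq\mathbf 0$;*
- *a commutative, associative and monotone operation $\wedge$ on $A$ with unit $\mathbf 1$;*
- *an involution $\neg$ of $A$ that exchanges $\mathbf 0$ and $\mathbf 1$.*

*Disjunction is $a\vee b=\neg(\neg a\wedge\neg b)$. We write $\Sigma\models\Phi$ if $\omega(\Sigma)\le\omega(\Phi)$ for every valuation $\omega$ into $A$, and $\Sigma\equiv\Phi$ if the two values are always equal. A formula is* valid *if it is equivalent to $true$.*

On $\{\mathbf 0,\mathbf 1\}$ the connectives are classical, so every entailment of such a logic is a classical entailment. Pushing negations down gives an equivalent negation normal form (NNF) of the same size. We denote its set of literals by $Lit(\Sigma)$.

**Definition 2 (classes of logics)** *A finite-valued logic is* idempotent *if $a\wedge a=a$ for all $a$. It is* contrapositive *if $\neg$ reverses the order. It is a* lattice logic *if it is both. It is a* fuzzy logic *if $A=\{0,\frac1K,\dots,1\}$ with the usual order and $\neg a=1-a$.*

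In an idempotent logic, $\wedge$ is the meet of the order. In a lattice logic, $\vee$ is moreover the join. Classical logic, Kleene's three-valued logic and Belnap's four-valued logic are lattice logics. A fuzzy logic is contrapositive. Its $\wedge$ is a discrete t-norm and its $\vee$ is the dual t-conorm (Klement, Mesiar, & Pap, 2000).

### 2.2 Computational Complexity

2EXPTIME is the class of problems decidable in deterministic time $2^{2^{\mathrm{poly}(n)}}$. It is closed under complement and strictly contains EXPTIME. It equals the class of languages accepted by alternating Turing machines in space $2^{\mathrm{poly}(n)}$ (Chandra, Kozen, & Stockmeyer, 1981). Hardness refers to polynomial-time many-one reductions.

## 3. Formula-Literal and Formula-Variable Independence

### 3.1 Definitions and Properties

The following notions are those of Lang et al. (2003), read with the equivalence of the chosen logic.

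**Definition 3 (independence)** *$\Sigma$ is* Lit-independent *from a literal $l$ if $\Sigma\equiv\Phi$ for some $\Phi$ with $l\notin Lit(\Phi)$. It is* Var-independent *from a variable $x$ if $\Sigma\equiv\Phi$ for some $\Phi$ with $x\notin Var(\Phi)$.*

In a contrapositive logic, a formula that is Lit-independent from $\neg p$ is nondecreasing in $p$. Some classical properties already fail with three truth values.

**Example 1** *Take $A=\{0,\frac12,1\}$, $\neg a=1-a$ and $a\wedge b=\max(0,a+b-1)$. Both $p\wedge(\neg p\vee r)$ and $r\wedge(\neg r\vee p)$ compute $\min(p,r)$. They are therefore Lit-independent from $\neg p$ and from $\neg r$.*

*However, no equivalent formula omits both literals. By induction, a negation-free formula in $p,r$ with value $\frac12$ at $(\frac12,\frac12)$ has value $1$ at $(1,\frac12)$ or at $(\frac12,1)$.*

The general situation is as follows.

**Proposition 1** *Fix a finite-valued logic.*

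1. *$\Sigma$ is Var-independent from $x$ if and only if $\Sigma\equiv\Sigma_{x\leftarrow0}$. Entailment and Var-independence are in coNP.*
2. *Lit-independence is in 2EXPTIME. If $\Sigma$ has $\nu$ variables and is Lit-independent from $l$, then some $\Phi\equiv\Sigma$ with $l\notin Lit(\Phi)$ has size $2^{2^{2^{O(\nu)}}}$.*

### 3.2 Complexity Results

Together, idempotence and contraposition give much better bounds.

**Proposition 2** *In every lattice logic, Lit-independence is in coNP, and the formula $\Phi$ of Proposition 1 can be chosen of size $2^{O(\nu)}$.*

Our main results show that Proposition 1 cannot be improved under either law alone.

**Proposition 3 (without idempotence)** *There is a fuzzy logic with the following properties.*

1. *Deciding whether $\Sigma$ is Lit-independent from $\neg p$ is 2EXPTIME-complete.*
2. *For all large $n$, there is a formula with $O(n)$ variables and size polynomial in $n$ that is Lit-independent from $\neg p$, and for which every equivalent $\Phi$ with $\neg p\notin Lit(\Phi)$ has size at least $2^{2^{2^{n-1}}}$.*

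*Both lower bounds hold for formulas that are nondecreasing in $p$.*

**Proposition 4 (without contraposition)** *There is an idempotent finite-valued logic with properties 1 and 2 of Proposition 3.*

### 3.3 Discussion

In these two logics, Lit-independence is not in EXPTIME. Hence no polynomial-time procedure can reduce it to entailment tests, and this conclusion needs no complexity assumption. Var-independence, in contrast, is still a single equivalence test.

Both proofs use one idea. We select exponentially many valuations and view a formula as the vector of its values on them. Such a vector can encode an exponentially long tape. One variable holds the accepting tape of an alternating machine, and the available operations undo steps of the machine. The literal $\neg p$ gives direct access to the initial tape. Without this literal, the initial tape can be obtained only by writing out an accepting computation.

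The difficulty is to achieve this with a lawful conjunction. On a chain, every operation must be monotone, so a wrong symbol cannot simply be rejected by an equality test. We therefore represent symbols by tokens, whose loss cannot be repaired. In an idempotent logic, the conjunction is a meet, and we need to control every combination that the two semilattice operations allow.

## 4. Forgetting

### 4.1 Definitions and Properties

Lang et al. (2003, Proposition 16) characterize forgetting as taking a strongest independent consequence. We use this as the definition. It makes sense in every idempotent finite-valued logic: consequences are closed under conjunction, and finitely many literals generate only finitely many inequivalent formulas.

**Definition 4 (forgetting)** *Consider an idempotent logic and a finite set $L$ of literals. $Proj(\Sigma,L)$ is the strongest consequence $\Phi$ of $\Sigma$ with $Lit(\Phi)\subseteq L$. We put*
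$$ForgetVar(\Sigma,x)=Proj(\Sigma,L_{Var(\Sigma)\setminus\{x\}}).$$

**Definition 5 (Lit-equivalence, Var-equivalence)** *$\Sigma$ and $\Phi$ are* Lit-equivalent *given $L$ if $Proj(\Sigma,L)\equiv Proj(\Phi,L)$. They are* Var-equivalent *given $V$ if they are Lit-equivalent given $L_V$.*

### 4.2 Complexity Results

In classical logic, both relations are $\Pi_2^p$-complete, and forgetting one variable at most doubles the size of a formula.

**Proposition 5** *Lit-equivalence and Var-equivalence are in 2EXPTIME in every idempotent finite-valued logic, and in $\Pi_2^p$ in every lattice logic. If $\Sigma$ and $L$ involve $\nu$ variables, $Proj(\Sigma,L)$ can be written with size $2^{2^{2^{O(\nu)}}}$ in the first case and $2^{O(\nu)}$ in the second.*

**Proposition 6** *In the logic of Proposition 4, Lit-equivalence and Var-equivalence are 2EXPTIME-complete, and so is deciding whether $ForgetVar(\Sigma,p)$ is valid. For all large $n$, there is a formula $\Sigma$ with $O(n)$ variables and size polynomial in $n$ such that every formula equivalent to $ForgetVar(\Sigma,p)$ has size at least $2^{2^{2^{n-1}}}$.*

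## 5. Other Related Work and Further Extensions

### 5.1 Other Related Work

The closest results concern *clone membership*: can a function be composed from given operations? When functions are given by tables, this problem is EXPTIME-complete (Bergman, Juedes, & Slutzki, 1999; Mašulović, 2008). Kozik (2008) proved this for a fixed set of operations. We take from this line of work the idea of simulating a machine by coordinatewise operations on vectors. Kozik (2009) simulates exponentially long tapes to prove that membership in the variety of a fixed finite algebra can be 2EXPTIME-complete.

These constructions choose their operations freely. Here the operations are a single conjunction, its dual and a negation, all subject to Definition 1, and the only resource withheld is one polarity of one variable. For two truth values and functions given by circuits, membership in any fixed clone is in coNP (Böhler & Schnoor, 2007; Jeřábek, 2021).

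The size bound of Proposition 1 is the standard one (Aichinger, Mudrinski, & Opršal, 2018, Lemma 2.1). Our upper bounds for lattice logics use two-point interpolation in the manner of Baker and Pixley (1975). The guards in Appendix A.3 adapt the replacement of negated inputs known from slice functions (Berkowitz, 1982). Obtaining associativity by making all triple products zero is semigroup folklore.

The algebras of idempotent logics are De Morgan bisemilattices in the sense of Brzozowski (2000). Paoli, Szmuc, Borzi, and Zirattu (2026) study distributive De Morgan bisemilattices. Later work on classical forgetting treats restricted fragments and the size of the result (Wang, 2015; Liberatore, 2020). Triply exponential forgetting is known for $\mathcal{ALC}$ ontologies (Lutz & Wolter, 2011), where entailment is already EXPTIME-complete.

### 5.2 Extending the Results

The proof of Proposition 2 is unchanged if the language has further connectives in De Morgan dual pairs. In particular, adding $\min$ and $\max$ as connectives to the logic of Proposition 3 brings Lit-independence back into coNP. We leave open how few truth values suffice for the lower bounds, and which discrete t-norms give a problem in coNP.

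## 6. Concluding Remarks

The table summarizes the results. Sizes refer to formulas with $\nu$ variables.

| | Every lattice logic | Logic of Proposition 3 | Logic of Proposition 4 |
|---|---|---|---|
| Entailment, Var-independence | in coNP | in coNP | in coNP |
| Lit-independence | in coNP | 2EXPTIME-complete | 2EXPTIME-complete |
| Worst-case size after removing a useless literal | $2^{O(\nu)}$ | $2^{2^{2^{\Theta(\nu)}}}$ | $2^{2^{2^{\Theta(\nu)}}}$ |
| Lit- and Var-equivalence | in $\Pi_2^p$ | not defined here | 2EXPTIME-complete |

In classical logic, refining variables into literals costs nothing in complexity. The lattice laws guarantee the same upper bounds for any finite set of truth values. Finiteness alone does not, even when the truth values are linearly ordered and the connectives form a t-norm and its dual.

## Appendix A: Proofs

### A.1 Upper Bounds

**Proof of Proposition 1.** A valuation witnesses the failure of an entailment, so entailment is in coNP. If $\Sigma\equiv\Phi$ and $x\notin Var(\Phi)$, substituting $false$ for $x$ gives $\Sigma_{x\leftarrow0}\equiv\Phi\equiv\Sigma$. The converse is immediate.

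By the same substitution, a formula equivalent to $\Sigma$ may be assumed to use only the $\nu$ variables of $\Sigma$. There are $M=|A|^{|A|^\nu}$ truth functions of these variables. Start from the constants and the permitted literals, and close under $\wedge$ and $\vee$. This takes at most $M$ rounds and time polynomial in $M$. Each function obtained has a formula of depth at most $M$, hence of size at most $2^M$. It remains to check whether the function of $\Sigma$ was obtained. ◇

**Proof of Propositions 2 and 5.** In an idempotent logic, $Proj(\Sigma,L)$ is the least function above $\Sigma$ in the closure just described, computed from the literals of $L$. This gives the general bounds.

Now consider a lattice logic. Valuations range over the $\nu$ variables of the input. Let $\mathcal F$ be the set of NNF formulas whose literals lie in $L$. For valuations $\omega,\omega'$, the set
$$\{(\omega(\Psi),\omega'(\Psi)):\Psi\in\mathcal F\}\subseteq A^2$$
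is obtained from the constants and literals in at most $|A|^2$ rounds of closure. It is computable in polynomial time, and each of its pairs comes from a formula of size at most $2^{|A|^2}$.

The pairs whose first component is at least $\omega(\Sigma)$ include $(\mathbf 1,\mathbf 1)$ and are closed under meets. So they have a least second component $\mu_\Sigma(\omega,\omega')$. Choose a formula $\Psi_{\omega,\omega'}$ of bounded size realizing such a pair, and put
$$\Theta_\omega=\bigwedge_{\omega'}\Psi_{\omega,\omega'},\qquad\Theta=\bigvee_\omega\Theta_\omega .$$

We have $\omega(\Theta_\omega)\ge\omega(\Sigma)$, so $\Sigma\models\Theta$. By minimality, $\omega'(\Theta_\omega)=\mu_\Sigma(\omega,\omega')$. Every consequence $\Psi\in\mathcal F$ of $\Sigma$ satisfies $\omega'(\Psi)\ge\mu_\Sigma(\omega,\omega')$ for all $\omega,\omega'$, so $\Theta\models\Psi$. Thus $\Theta\equiv Proj(\Sigma,L)$, and $\Theta$ has size $2^{O(\nu)}$.

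Take $L=L_{Var(\Sigma)}\setminus\{l\}$. Then $\Sigma$ is Lit-independent from $l$ if and only if $\mu_\Sigma(\omega,\omega')\le\omega'(\Sigma)$ for all $\omega,\omega'$. This is a coNP condition.

Finally, every join in $A$ is attained by at most $|A|$ of its terms. So $Proj(\Sigma,L)\models Proj(\Phi,L)$ if and only if for all $\omega,\omega'$ there are $\omega_1,\dots,\omega_{|A|}$ with $\mu_\Sigma(\omega,\omega')\le\bigvee_i\mu_\Phi(\omega_i,\omega')$. This is a $\Pi_2^p$ condition. ◇

### A.2 A Rewriting Problem

A *system* consists of a finite alphabet $\Gamma$ containing $\square$ and $\#$, and two sets $\mathcal R_1,\mathcal R_2$ of rules $\sigma_0\sigma_1\to\sigma_0'\sigma_1'$ with $\sigma_0\ne\sigma_0'$ and $\sigma_1\ne\sigma_1'$. A *tape* is a word of length $2^n$. The *final tape* $F$ is $\#$ followed by blanks $\square$. For $|w|\le n$, the tape $I_{w,n}$ is $w$ followed by blanks.

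A *derivation* of a tape $C$ is a finite binary tree of tapes with root $C$ and with all leaves equal to $F$. For $k=1,2$, the $k$-th child of an inner node must arise from that node by one application of a rule of $\mathcal R_k$. Let $cost(C)$ be the least number of leaves in a derivation of $C$, or $\infty$ if there is none.

**Lemma 1** *There is a system such that:*

*(a) deciding whether $cost(I_{w,n})<\infty$, with $n$ in unary, is 2EXPTIME-hard;*

*(b) for all large $n$, some $w$ satisfies $2^{2^{2^{n-1}}}\le cost(I_{w,n})<\infty$.*

**Proof.** Take a one-tape alternating machine for a 2EXPTIME-complete language. It stays within $2^n$ cells, where $n$ is polynomial in the input length. We may assume that the head moves at every step and that each universal configuration has two transitions. We may also assume that the machine accepts by erasing its tape and halting on the first cell in a fixed state.

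Write configurations over tape symbols and pairs (state, symbol), with $F$ as the accepting configuration. A step changes exactly two adjacent letters, namely those of the cells the head leaves and enters. So steps are given by rules of the required form. Put existential transitions in both $\mathcal R_1$ and $\mathcal R_2$. Put the two universal transitions one in each set. A configuration then has a derivation exactly when it is accepted. This proves (a).

For (b), add a deterministic machine in the same normal form, with new states, treated as existential. On an input of length $n$, it marks $2^{n-1}$ cells, counts through all binary words on them, and accepts. Its initial configuration has only one derivation, a complete binary tree of depth at least $2^{2^{n-1}}$. ◇

### A.3 A Many-Sorted Algebra

Fix the system of Lemma 1. A *color* is a triple $\rho=(k,r,\varepsilon)$ with $k\in\{1,2\}$, $r\in\mathcal R_k$ and $\varepsilon\in\{0,1\}$.

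**Sorts and operations.** The sorts are pairwise disjoint chains. Each has a distinguished *idle* element.

| Sort | Elements | Idle element |
|---|---|---|
| $\mathsf T,\mathsf T_1,\mathsf T_2$ | $\bot<0<1$ | $\bot$ |
| $\mathsf D_\rho$, one for each color | $-1<0<1$ | $0$ |
| $\mathsf P$ | $0<1$ | $0$ |
| $\mathsf G$ | $\bot<\top$ | $\bot$ |
| $\mathsf Z$ | $\bot<0<1<\top$ | $\bot$ |

The operations are:

- $\sqcap:\mathsf D_\rho\times\mathsf D_\rho\to\mathsf D_\rho$, the median of the two arguments and $0$. Thus $a\sqcap b$ is $a$ if $a=b$, and $0$ otherwise.
- $+:\mathsf T\times\mathsf D_\rho\to\mathsf T_k$, for $\rho=(k,r,\varepsilon)$. The result is $\bot$ if the first argument is $\bot$ or the integer sum is negative. Otherwise it is the sum, truncated at $1$.
- $\min:\mathsf T_1\times\mathsf T_2\to\mathsf T$, and the inclusion $out:\mathsf T\to\mathsf Z$.
- The threshold tests $[\,\cdot\ge\theta\,]$ from $\mathsf T$, $\mathsf D_\rho$ and $\mathsf P$ to $\mathsf G$.
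- $\min$ and $\max$, both from $\mathsf G\times\mathsf G$ to $\mathsf G$ and from $\mathsf Z\times\mathsf G$ to $\mathsf Z$.
- $key:\mathsf P\to\mathsf Z$, given by $key(a)=1-a$.

All operations except $key$ are nondecreasing in each argument. The algebra does not depend on $w$ or $n$.

**Points and vectors.** Fix $w$ and $n$, and write $I=I_{w,n}$. A *point* is either a *place* $(j,\sigma)$, with $0\le j<2^n$ and $\sigma\in\Gamma$, or a *checkpoint* $i\in\{1,\dots,n\}$. A *vector* is a function on points. The vector $\chi_C$ of a tape $C$ is $1$ at the places $(j,C_j)$ and $0$ elsewhere.

Let $\rho=(k,r,\varepsilon)$, where $r$ is $\sigma_0\sigma_1\to\sigma_0'\sigma_1'$. A *window* of $\rho$ is an integer $j$ with $0\le j\le2^n-2$ and $j\equiv\varepsilon\pmod2$. Its *move* $h_{\rho,j}$ is the vector equal to $1$ at $(j,\sigma_0)$ and $(j+1,\sigma_1)$, to $-1$ at $(j,\sigma_0')$ and $(j+1,\sigma_1')$, and to $0$ elsewhere. If $r$ turns $C$ into $C'$ at $j$, then $\chi_{C'}+h_{\rho,j}=\chi_C$. Distinct moves of one color have disjoint supports.

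**Variables.** We use $O(n)$ sorted variables, each with an intended vector.

- The variable $x$, of sort $\mathsf T$, has vector $\chi_F$.
- The variable $p$, of sort $\mathsf P$, has vector $1-\chi_I$.
- For $1\le i\le n$ and $d\in\{0,1\}$, the variable $y_{\rho,i,d}$ has sort $\mathsf D_\rho$. On places, it is the sum of the moves $h_{\rho,j}$ such that the $i$-th bit of $j$ is $d$. It is $0$ at checkpoint $i$ and $-1$ at the other checkpoints.
- *Index variables*, of sort $\mathsf G$, spell a binary code of the point. The code consists of a flag, the bits of $j$ or $i$, and a code of $\sigma$.

An *atom* is an index variable, or a test $[z\ge\theta]$ on one of the other variables above. For each atom $\alpha$, add a variable $\bar\alpha$ of sort $\mathsf G$ whose intended value is opposite to that of $\alpha$.

Each point now determines an *intended valuation*. The *vector of a term* lists its values under these valuations.

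**The guard.** The validity of a code, and the intended value of each atom, are given by polynomial-size Boolean formulas in the index variables. Indeed, they require only the bits of $j$ and $j-1$, and comparisons with $O(n)$ constants. So we can construct in polynomial time an NNF formula $\Delta$ over the atoms stating that the index variables encode a point, at which $x$, $p$ and all $y_{\rho,i,d}$ have their intended values.

Replace each negated atom $\neg\alpha$ in $\Delta$ by $\bar\alpha$, and read $\wedge,\vee$ as $\min,\max$. Call the resulting term $\Delta^+$. Put
$$g=\min\Bigl(\Delta^+,\ \min_\alpha\max(\alpha,\bar\alpha)\Bigr),\qquad g'=\max_\alpha\min(\alpha,\bar\alpha),$$
$$guard(s)=\max(\min(s,g),g'),\qquad t=guard(key(p)).$$

Every variable occurs in $g$. A well-sorted valuation is intended exactly when $g=\top$ and $g'=\bot$. Hence $guard(s)$ equals $s$ at intended valuations. At all other well-sorted valuations it equals $g'\in\{\bot,\top\}$.

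**Lemma 2**

*(a) The term $t$ has vector $\chi_I$ and is nondecreasing in $p$.*

*(b) If $cost(I)<\infty$, some term $s_I$ of sort $\mathsf T$ in the variables $x$ and $y_{\rho,i,d}$ has vector $\chi_I$. The term $t'=guard(out(s_I))$ then agrees with $t$ on all well-sorted valuations.*

*(c) Let $s$ be a term of sort $\mathsf Z$, built from variables and idle constants, with vector $\chi_I$ and without the subterm $key(p)$. Then $x$ occurs at least $cost(I)$ times in $s$. In particular, $cost(I)<\infty$.*

**Proof.** (a) The first claim is immediate. For the second, fix all variables except $p$. If $g'=\top$ at $p=1$, then $t=\top$ there. Otherwise $g'=\bot$ for both values of $p$, and $\bar\alpha=\bot$ for the atom $\alpha=[p\ge1]$. Then $g=\bot$ at $p=0$, and so $t=\bot$ there.

(b) If a window $j$ has bits $j_1,\dots,j_n$, the term $y_{\rho,1,j_1}\sqcap\dots\sqcap y_{\rho,n,j_n}$ has vector $h_{\rho,j}$. Translate a derivation from the leaves upward. A leaf becomes $x$. An inner node becomes $\min(s_1+h_1,s_2+h_2)$, where $s_k$ translates the $k$-th child and $h_k$ is the term for the corresponding move.

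(c) Taking $\min$ or $\max$ with an element of $\mathsf G$ either preserves a value or yields $\bot$ or $\top$. Since $\chi_I$ has values in $\{0,1\}$, we can strip these operations from the top of $s$ without changing its vector. The vector is not constant, and $key(p)$ is excluded. What remains is therefore $out(s')$, where $s'$ has vector $\chi_I$. Since $\bot$ propagates through $+$ and $\min$, no subterm of $s'$ takes the value $\bot$.

Consider a term of sort $\mathsf D_\rho$. If it contains the constant $0$, its vector is zero. Otherwise, if it omits both $y_{\rho,i,0}$ and $y_{\rho,i,1}$ for some $i$, it equals $-1$ at checkpoint $i$. In the remaining case, it is the sum of the moves whose windows agree with all the bits it mentions. There is at most one such window.

By induction, every subterm of $s'$ of sort $\mathsf T$, $\mathsf T_1$ or $\mathsf T_2$ is $0$ at the checkpoints and has at most one $1$ among the places of each cell. This holds for $x$ and is preserved by $\min$. In a sum $a+h$, the absence of $\bot$ at the checkpoints forces $h$ to be zero or a move $h_{\rho,j}$. In the latter case, $a$ must be $1$ at $(j,\sigma_0')$ and $(j+1,\sigma_1')$. The sum transfers these ones to $(j,\sigma_0)$ and $(j+1,\sigma_1)$. So a sum preserves the number of ones in each cell.

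We finally show by induction that a subterm of sort $\mathsf T$ with vector $\chi_C$ contains $x$ at least $cost(C)$ times. This is clear for $x$. Otherwise the subterm is $\min(s_1+h_1,s_2+h_2)$. Both arguments are at least $\chi_C$ and have at most one $1$ per cell, so both equal $\chi_C$. If some $h_k$ is zero, then $s_k$ has vector $\chi_C$ and the induction hypothesis applies. If neither is zero, each $s_k$ has the vector of an $\mathcal R_k$-successor of $C$. The two derivations given by induction then combine into a derivation of $C$. ◇

**A single product.** We now express all operations through one partial product $*$. Let $B$ be the disjoint union of the following chains, called *blocks*:

- the sorts;
- a singleton $\{f\}$, the *name*, for each operation $f$;
- a copy $\{f\}\times S$ of $S$, for each binary operation $f$ with first sort $S$.

For unary $f$, put $f*a=f(a)$. For binary $f$, put $f*a=(f,a)$ and $(f,a)*b=f(a,b)$. The product is undefined elsewhere.

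The domain of $*$ is a union of products of two blocks, which we call *links*. The right block of a link is a sort. Its left block is not a sort and belongs to no other link. On each link, $*$ takes values in one *target* block. It is nondecreasing on every link except the *key link* $\{key\}\times\mathsf P$.

We call $f$ the idle element of $\{f\}$, and $(f,a)$ idle when $a$ is idle. Terms of the algebra correspond to well-formed $*$-terms with the same occurrences of variables, and conversely, when idle constants are allowed on both sides.

### A.4 Proof of Proposition 3

**A chain.** Order the blocks of $B$ linearly, with $\{key\}$ on top. Compare unordered pairs of blocks componentwise, the lower member with the lower and the upper with the upper. Number the links other than the key link $1,\dots,\ell$ so that a link below another has the smaller number.

For each such link $\lambda$, take a new element $\tau_\lambda$. Also take a copy $Q_\lambda=\{a^{(\lambda)}\}$ of its target block, with the order reversed. Stack the blocks as follows:
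$$\{\tau_1\}<\dots<\{\tau_\ell\}<(\text{blocks of }B)<Q_\ell<\dots<Q_1 .$$

Insert a one-element block, called a *separator*, immediately below each of these blocks, and one more at the top. Then double the number of blocks by adding one-element blocks at the bottom. The result is a chain $H$ with blocks $H_1<\dots<H_m$. All displayed blocks lie in its upper half.

**An antitone operation.** Place $\mathbf 1$ above $H$. We define a commutative operation $\uparrow$ from $H\times H$ to $H\cup\{\mathbf 1\}$. On three kinds of pairs of blocks, called *active*, set
$$a\uparrow b=(a*b)^{(\lambda)}\ \text{ on link }\lambda,\qquad a^{(\lambda)}\uparrow\tau_\lambda=a,\qquad key\uparrow a=key(a).$$
On each active pair, $\uparrow$ is nonincreasing and has values in one *output* block.

If an active pair is strictly below another, its output block is strictly above that of the other. For two numbered links, this follows from the numbering. The key link is below no other link, and its output $\mathsf Z$ is below every $Q_\lambda$. The pair formed by $\{\tau_\lambda\}$ and $Q_\lambda$ is incomparable with every other active pair.

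Now let $a\in H_i$ and $b\in H_j$, where the pair $H_i,H_j$ is not active.

- If $i+j\le m$, put $a\uparrow b=\mathbf 1$.
- Otherwise, consider the output blocks of the active pairs below this pair. Let $a\uparrow b$ be the separator immediately below the lowest of them, or the top separator if there is none.

The operation is nonincreasing. The pairs with $i+j\le m$ form a downward closed set containing no active pair, and they receive the largest value. Among the other inactive pairs, a higher pair has more active pairs below it. An inactive pair above an active pair has a value below its output block by definition. An inactive pair below an active pair has a value above its output block, by the strictness shown above.

**The logic.** Let $A$ be the chain $\mathbf 0<\neg H<H<\mathbf 1$, where $\neg H$ is a reversed copy of $H$ and $\neg$ is the reflection of $A$. Let $\mathbf 1$ be the unit of $\wedge$. Put
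$$a\wedge b=\neg(a\uparrow b)\quad\text{for }a,b\in H,$$
and let all remaining conjunctions be $\mathbf 0$.

This operation is commutative. It is monotone because $\uparrow$ is nonincreasing and $\neg H<H$. It is associative because any product of three elements other than $\mathbf 1$ is $\mathbf 0$. So we have a fuzzy logic.

Call $\{\mathbf 0\}$, $\{\mathbf 1\}$, the $H_i$ and the $\neg H_i$ the *classes*. The class of the value of a formula depends only on the classes of the values of its variables.

**Testing classes.** The formulas
$$NZ(a,b)=(a\wedge b)\vee(a\wedge b)\vee(a\wedge b),\qquad One(a)=a\wedge a\wedge a$$
take only the values $\mathbf 0$ and $\mathbf 1$. They express $a\wedge b\ne\mathbf 0$ and $a=\mathbf 1$. With new variables $v_1,\dots,v_m$, put
$$Pin=\bigwedge_i\neg One(v_i)\ \wedge\bigwedge_{i+j>m}NZ(v_i,v_j)\ \wedge\bigwedge_{i+j\le m}\neg NZ(v_i,v_j).$$

$Pin$ holds exactly when $v_i\in H_i$ for all $i$. One direction is clear. Conversely, $v_i\ne\mathbf 1$, $v_m\ne\mathbf 1$ and $v_i\wedge v_m\neq\mathbf 0$ give $v_i\in H$. For $i<m$, we have $v_i\wedge v_{m-i}=\mathbf 0\ne v_{i+1}\wedge v_{m-i}$. So the blocks of $v_1,\dots,v_m$ strictly increase, and there are only $m$ blocks.

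When $Pin$ holds, the formula $Geq_i(z)=NZ(z,v_{m+1-i})$ expresses $z\ge\min H_i$. For each sorted variable $z$, let $H_{i(z)}$ be its sort. Note that $i(z)<m$. Put
$$Low=\bigwedge_zGeq_{i(z)}(z),\qquad High=\bigvee_zGeq_{i(z)+1}(z).$$
These formulas contain no negation.

**The reduction.** Translate a $*$-term $s$ into a formula $s^\dagger$. Keep the sorted variables. Represent each name, and each $\tau_\lambda$, by the variable $v_i$ of its block. Put
$$(s_1*s_2)^\dagger=(s_1^\dagger\wedge s_2^\dagger)\vee\neg\tau_\lambda\ \text{ on link }\lambda,\qquad(key*p)^\dagger=\neg key\vee\neg p.$$
When all variables lie in their blocks, $s^\dagger$ has the value of $s$. Define
$$\langle s\rangle=Pin\wedge\bigl((Low\wedge s^\dagger)\vee High\bigr).$$

Its value is given by the first of these cases that applies:

1. $\mathbf 0$, if $Pin$ fails;
2. $\mathbf 1$, if some sorted variable is above its block;
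3. $\mathbf 0$, if some sorted variable is below its block;
4. the value of $s$.

Let $\Sigma=\langle t\rangle$. It has $O(n)$ variables and is computable in polynomial time. By these cases and Lemma 2(a), it is nondecreasing in $p$. If $cost(I)<\infty$, Lemma 2(b) gives $\Sigma\equiv\langle t'\rangle$, and $\neg p\notin Lit(\langle t'\rangle)$.

**The converse.** Let $\Phi\equiv\Sigma$ be in NNF, with $\neg p\notin Lit(\Phi)$. We show that $|\Phi|\ge cost(I)$. We may assume $Var(\Phi)\subseteq Var(\Sigma)$.

Extend the intended valuations by giving each $v_i$ the idle element of $H_i$. In $Q_\lambda$, this means the copy of the idle element of the target block. In a singleton, it means the only element.

Each subformula stays in one class over all intended valuations. Replace the subformulas with value $\mathbf 0$ or $\mathbf 1$ by constants, and simplify the constants away. This adds no literal and does not change the vector $\chi_I$. In the resulting formula, every conjunction has arguments in $H$ and value in $\neg H$. Every disjunction has arguments in $\neg H$ and value in $H$.

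The root has values in $H$, and so do all variables. Hence the leaves at odd depth are exactly the negative literals. Negating the values at odd depth turns the formula into a $\uparrow$-term with vector $\chi_I$. In this term, $p$ occurs only at even depth.

Consider a subterm at even depth whose values lie in a block of $B$. Inactive pairs yield only separators or $\mathbf 1$. So there are four possibilities.

1. It is a leaf, hence a sorted variable or an idle constant.
2. It combines $\tau_\lambda$ with a leaf in $Q_\lambda$. Its value is then an idle constant.
3. It combines $\tau_\lambda$ with $s_1\uparrow s_2$, where $s_1,s_2$ lie on link $\lambda$. Its value is then their $*$-product, and $s_1,s_2$ are again at even depth.
4. It is a product on the key link. Its arguments are leaves, since no active pair has output $\mathsf P$ or $\{key\}$. They are at odd depth, so neither is $p$.

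By induction, we obtain a term of sort $\mathsf Z$ with vector $\chi_I$, built from variables and idle constants. It does not contain $key(p)$, and it has at most $|\Phi|$ occurrences of $x$. Lemma 2(c) gives $cost(I)\le|\Phi|$.

Thus $\Sigma$ is Lit-independent from $\neg p$ if and only if $cost(I)<\infty$. Both lower bounds follow from Lemma 1, and membership in 2EXPTIME follows from Proposition 1. ◇

### A.5 Proof of Propositions 4 and 6

**A modified product.** We ignore the order on $B$ and modify it to obtain $B'$. Let $f_1,\dots,f_N$ be the names.

- For each element $a$ of a sort, add a *raw copy* $\hat a$, with $\hat a*\hat a=a$.
- For $a\in\mathsf P$, add $\check a$, with $key*\check a=key(a)$. The product $key*a$ becomes undefined.
- Add $e$ and $f_0$, with $e*e=f_0$ and $e*f_i=f_{i+1}$ for $0\le i<N$.
- Put $f_0*a=a$ for the elements $a=0,1$ of $\mathsf Z$.

No $\hat a$ or $\check a$ is a value of $*$. The only defined squares are those of $e$ and of the raw copies.

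**The logic.** Let $E_0$ consist of $B'$ and the following new elements:

- $a^L$ and $a^R$, for each $a\in B'$;
- $\langle a,b\rangle$, whenever $a*b$ is defined;
- $[d]$, for each value $d$ of $*$;
- $c$ and $\bar c$.

Let $\neg$ exchange $c$ with $\bar c$, and $\hat a$ with $\check a$ for $a\in\mathsf P$. Give every other element of $E_0$ a new negation outside $E_0$. Call the resulting set $E$.

Put $A=E\cup\{\mathbf 0,\mathsf u,\mathbf 1\}$, with $\neg\mathsf u=\mathsf u$ and $\mathbf 0<\mathsf u<E<\mathbf 1$. The strict inequalities within $E$ are exactly those of the following table. It has one row for each choice of parameters, and $d$ ranges over the values of $*$.

| Left entry | Elements above it |
|---|---|
| $a^L$ | $a,\ c$ |
| $a^R$ | $a,\ \bar c$ |
| $[d]$ | $c$, and all $\langle a,b\rangle$ with $a*b=d$ |
| $\neg\langle a,b\rangle$ | $\neg a^L,\ \neg b^R$ |
| $\neg d$ | $\neg[d],\ \bar c$ |

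No element occurs in both columns, and two rows share at most one element. So all meets exist. Two distinct elements of $E$ that share a row meet at its left entry, and any other two meet at $\mathsf u$. Let $\wedge$ be the meet. This defines an idempotent logic.

The set $E\cup\{\mathsf u\}$ is closed under the connectives, and on it $\mathsf u$ is absorbing for $\wedge$ and $\vee$. No row contains an element together with its negation. Hence $a\wedge\neg a=a\vee\neg a=\mathsf u$ on this set.

**Simulating the product.** With a new variable $q$, define
$$\alpha\circ\beta=\Bigl(\bigl((\alpha\wedge q)\vee(\beta\wedge\neg q)\bigr)\wedge q\Bigr)\vee q .$$

**Lemma 3** *Let $q,z,\alpha,\beta$ take values in $A$.*

*(a) If $q\in\{\mathbf 0,\mathbf 1\}$, then $\alpha\circ\beta=q$. Otherwise $\alpha\circ\beta\in E\cup\{\mathsf u\}$, and it is $\mathsf u$ whenever $q$, $\alpha\wedge q$ or $\beta\wedge\neg q$ is $\mathsf u$. In particular, it is then $\mathsf u$ whenever $\alpha$ or $\beta$ is.*

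*(b) If $q=c$ and $a,b\in B'$, then $a\circ b$ is $a*b$ when this is defined, and $\mathsf u$ otherwise.*

*(c) If $q\notin\{\mathbf 0,\mathbf 1\}$ and $\alpha\circ(z\circ z)\ne\mathsf u$, then $q=c$ and $z\in B'$.*

**Proof.** Part (a) follows from the laws for constants and the absorbing property of $\mathsf u$.

For (b), the two inner conjunctions give $a^L$ and $b^R$. Their disjunction is $\mathsf u$ if $a*b$ is undefined. Otherwise the successive values are $\langle a,b\rangle$, $[a*b]$ and $a*b$.

For (c), part (a) shows that none of $q$, $z$ and $z\circ z$ is $\mathsf u$. If $z=\mathbf 1$, then $q\vee\neg q=\mathsf u$ gives $z\circ z=\mathsf u$. If $z=\mathbf 0$, then $z\circ z=q$ and $\alpha\circ q=\mathsf u$. So $z,q\in E$.

Both $\xi=z\wedge q$ and $\eta=z\wedge\neg q$ lie in $E$, so $z\notin\{q,\neg q\}$. Thus $\xi$ and $\eta$ are the left entries of two different rows containing $z$. One of these rows contains $q$ and the other contains $\neg q$.

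Since $\xi\vee\eta\ne\mathsf u$, the elements $\neg\xi$ and $\neg\eta$ share a row. The table leaves two cases.

- Both $\xi$ and $\eta$ are negated pairs. Their rows are then disjoint from $E_0$. This is impossible, since $q$ or $\neg q$ lies in $E_0$.
- $\{\xi,\eta\}=\{a^L,b^R\}$. Then $z=a=b$ and $\{q,\neg q\}=\{c,\bar c\}$. Since $\langle a,a\rangle\wedge\bar c=\mathsf u$, we must have $q=c$. ◇

**The reduction.** Take another new variable $z_e$. Given a term $s$ of sort $\mathsf Z$, write it with $*$ and form $f_0*s$. Then make these replacements:

- the argument $p$ of $key$ becomes $\neg p$;
- every other occurrence of a sorted variable $z$ becomes $z*z$;
- $f_0$ becomes $z_e*z_e$, and recursively $f_{i+1}$ becomes $z_e*f_i$;
- finally, $*$ becomes $\circ$.

Call the resulting formula $s^\ddagger$. Its size is linear in the size of $s$. Let $\Sigma=t^\ddagger$.

In this subsection, an *intended valuation* sets $q=c$ and $z_e=e$, and gives each sorted variable the raw copy of its intended value. We claim that
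$$\Sigma=\begin{cases}q&\text{if }q\in\{\mathbf 0,\mathbf 1\},\\ \text{the entry of }\chi_I\text{, in }\mathsf Z,&\text{at an intended valuation},\\ \mathsf u&\text{otherwise.}\end{cases}\tag{1}$$

The first two cases follow from Lemma 3(a,b). For the third, suppose that $q\notin\{\mathbf 0,\mathbf 1\}$ and $\Sigma\ne\mathsf u$. Then no $\circ$-subterm is $\mathsf u$. For every variable $z\ne q$, the term $z\circ z$ occurs as a right factor. By Lemma 3, $q=c$ and every other variable is $e$ or a raw copy.

The subterm $z_e\circ(z_e\circ z_e)$ forces $z_e=e$, so all names have their proper values. Every sorted variable occurs in $g$, which forces it to be a raw copy from its own sort. Finally, the factor $f_0$ forces the value of $t$ to be $0$ or $1$. So the valuation is intended, and (1) is proved.

Suppose that $cost(I)<\infty$. The same argument proves (1) for $(t')^\ddagger$, which omits $\neg p$. So $\Sigma$ is Lit-independent from $\neg p$.

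Moreover, $out(s_I)^\ddagger$ does not contain $p$ at all. It agrees with $\Sigma$ in the first two cases of (1), and is at least $\mathsf u$ in the third. It is therefore a consequence of $\Sigma$, and it is not valid.

**Lemma 4** *If $\Sigma\models\Phi$, $\Phi$ is not valid, and $\neg p\notin Lit(\Phi)$, then $|\Phi|\ge cost(I)$.*

**Proof.** Put $\Phi$ in NNF and simplify its constants. The result is neither $true$ nor $false$, so it contains no constants. Evaluate it at the intended valuations, giving any variable outside $\Sigma$ the value $\mathsf u$.

Its values lie in $E\cup\{\mathsf u\}$ and are at least those of $\Sigma$. Elements of $B'$ are maximal in this set. So $\Phi$ has vector $\chi_I$.

By the table, a conjunction or disjunction of two distinct elements of $E\cup\{\mathsf u\}$ lies in $E_0$ only when both belong to one of the following sets. The result is then the first element listed.
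$$\wedge:\quad\{a^L,\,a,\,c\},\qquad\{a^R,\,a,\,\bar c\},\qquad\{[d],\,c\}\cup\{\langle a,b\rangle:a*b=d\};$$
$$\vee:\quad\{\langle a,b\rangle,\,a^L,\,b^R\},\qquad\{d,\,[d],\,c\}.$$

It follows that all subformulas have values in $E_0$. Hence every literal of $\Phi$ is $q$, $\neg q$, or a variable whose values are $e$ or raw copies.

Divide $E_0$ into six *kinds*: $B'$; the elements $a^L$; the elements $a^R$; the pairs together with the brackets; $\{c\}$; and $\{\bar c\}$. The *content* of $a$, $a^L$, $a^R$ and $[a]$ is $a$. The content of $\langle a,b\rangle$ is $a*b$. The displayed sets, together with idempotence, show the following for results in $E_0$.

- The connective and the kinds of its arguments determine the kind of the result.
- A disjunction of $a^L$ and $b^R$ has content $a*b$.
- In every other case where the result has a content, it is the content of one argument. The connective and the kinds determine which argument to take.

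By induction, each subformula has one kind over all intended valuations. Its content, when it has one, is given by a $*$-term in its variables, with at most as many leaves. Thus $\chi_I$ is the vector of a $*$-term with at most $|\Phi|$ leaves, each of which has raw values or the value $e$.

In this term, the block of each subterm is again independent of the valuation. No $\check a$ is a leaf or a product, so $key$ is never applied. Raw values occur only at leaves. A product of two raw leaves is defined only if their vectors are equal, so it can be replaced by one of the two sorted variables. Applications of $f_0$ can be deleted, and subterms evaluating to names can be replaced by those names.

We obtain a term of sort $\mathsf Z$ without $key$, with vector $\chi_I$ and at most $|\Phi|$ occurrences of variables. Lemma 2(c) applies. ◇

**Conclusion.** The formula $\Sigma$ is not valid. The construction and Lemma 4 therefore show that the following are equivalent:

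1. $cost(I)<\infty$;
2. $\Sigma$ is Lit-independent from $\neg p$;
3. $ForgetVar(\Sigma,p)$ is not valid;
4. $\Sigma$ and $true$ are not Var-equivalent given $Var(\Sigma)\setminus\{p\}$.

The hardness claims follow from Lemma 1(a), since Var-equivalence is a special case of Lit-equivalence. Membership follows from Propositions 1 and 5.

For the size bounds, choose $w$ as in Lemma 1(b). Lemma 4 applies to every formula equivalent to $\Sigma$ that omits $\neg p$. It also applies to every formula equivalent to $ForgetVar(\Sigma,p)$, after replacing $p$ by $false$. ◇

## Appendix B: Glossary

| Term | Defined in |
|---|---|
| idempotent, contrapositive, lattice and fuzzy logics | Definition 2 |
| Lit- and Var-independence | Definition 3 |
| $Proj$, $ForgetVar$ | Definition 4 |
| Lit- and Var-equivalence | Definition 5 |
| tape, derivation, $cost$ | Appendix A.2 |
| point, vector, intended valuation, idle element, block, link | Appendix A.3 |
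| active pair, separator, class | Appendix A.4 |
| raw copy, kind, content | Appendix A.5 |

## References

Aichinger, E., Mudrinski, N., & Opršal, J. (2018). Complexity of term representations of finitary functions. *International Journal of Algebra and Computation*, 28. arXiv:1709.01759.

Baker, K. A., & Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 165–174.

Bergman, C., Juedes, D., & Slutzki, G. (1999). Computational complexity of term-equivalence. *International Journal of Algebra and Computation*, 9, 113–128.

Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Böhler, E., & Schnoor, H. (2007). The complexity of the descriptiveness of Boolean circuits over different sets of gates. *Theory of Computing Systems*, 41, 753–777.

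Brzozowski, J. A. (2000). De Morgan bisemilattices. In *Proceedings of the 30th IEEE International Symposium on Multiple-Valued Logic*.

Chandra, A. K., Kozen, D. C., & Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM*, 28, 114–133.

Jeřábek, E. (2021). On the complexity of the clone membership problem. *Theory of Computing Systems*, 65. arXiv:1909.12211.

Klement, E. P., Mesiar, R., & Pap, E. (2000). *Triangular Norms*. Kluwer.

Kozik, M. (2008). A finite set of functions with an EXPTIME-complete composition problem. *Theoretical Computer Science*, 407, 330–341.

Kozik, M. (2009). A 2EXPTIME complete varietal membership problem. *SIAM Journal on Computing*, 38, 2443–2467.

Lang, J., Liberatore, P., & Marquis, P. (2003). Propositional independence: Formula-variable independence and forgetting. *Journal of Artificial Intelligence Research*, 18, 391–443. arXiv:1106.4578.

Liberatore, P. (2020). Common equivalence and size after forgetting. arXiv:2006.11152.

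Lutz, C., & Wolter, F. (2011). Foundations for uniform interpolation and forgetting in expressive description logics. In *Proceedings of IJCAI 2011*.

Mašulović, D. (2008). GENCLO and TERMEQUIV are EXPTIME-complete. *International Journal of Algebra and Computation*, 18.

Paoli, F., Szmuc, D., Borzi, A., & Zirattu, M. (2026). Varieties of De Morgan bisemilattices. arXiv:2603.12175.

Wang, Y. (2015). On forgetting in tractable propositional fragments. arXiv:1502.02799.
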